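# Beyond Greedy Sets: Query Answering for Existential Rules of Finite Demand Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Rudolph, Thomazo, Baget and Mugnier showed that conjunctive query entailment under greedy bounded-treewidth sets (*gbts*) of existential rules is in 2ExpTime for combined complexity and in ExpTime for data complexity. We obtain these bounds from a much weaker hypothesis. The *demand width* of a rule set and a query measures the treewidth of only that part of a derivation which is needed to match the query.

We give one algorithm that decides entailment whenever this width is finite, without being told a bound on it. It runs in exponential time in the data, and in doubly exponential time overall if the width is at most exponential. Both bounds are optimal. The width is finite whenever the derivations from each fact have bounded treewidth. It is linear for *gbts*, for sticky and tame sets, and for a new syntactic class, the *lazily guarded* sets, which need not have universal models of finite treewidth or even finite partitionwidth. We also prove the conjecture that *gbts* is recognizable: membership is 2ExpTime-complete.

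## 1 Introduction

Existential rules let an ontology assert individuals that the data does not name. This makes query entailment undecidable, and much work has gone into restrictions that restore decidability. One family of restrictions keeps the derived facts tree-like. It contains the guarded rules and their variants (Calì, Gottlob, & Kifer, 2013; Baget, Leclère, Mugnier, & Salvat, 2011). Another family allows queries to be finitely rewritten, and contains the sticky rules (Calì, Gottlob, & Pieris, 2012).

Rudolph, Thomazo, Baget, and Mugnier (2014) treat the guarded variants uniformly through the class *gbts*. Their main theorem places entailment under *gbts* in 2ExpTime for combined complexity and in ExpTime for data complexity. They also obtain NP for query complexity. Their algorithm builds a finite description of everything that can be derived, so everything derivable has to be tree-like. This fails for very simple ontologies.

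**Example 1.** The following set $\mathcal L$ describes nested lists and their members:

$$\begin{aligned}
&\mathit{list}(x)\wedge \mathit{list}(y)\to\exists z\,(\mathit{cons}(x,y,z)\wedge \mathit{list}(z)),\\
&\mathit{cons}(x,y,z)\to \mathit{mem}(x,z),\\
&\mathit{mem}(u,y)\wedge \mathit{cons}(x,y,z)\to \mathit{mem}(u,z).
\end{aligned}$$

From $\mathit{list}(\mathit{nil})$, these rules generate every finite bipartite graph inside $\mathit{mem}$. Yet a proof that $u$ belongs to a list only walks along that list. It never needs to know what the other members are.

We therefore measure only what a query *demands* of a derivation, and call the resulting parameter the demand width. We make three contributions.

First, we give an algorithm that decides entailment in time

$$2^{(N+k)^{O(r)}}$$

whenever the demand width $k$ is finite. Here $N$ is the input size, and $r$ bounds arities and the size of single rules. The number $k$ is not part of the input: the algorithm detects by itself when it has searched far enough.

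Secondly, we bound the demand width for several classes. It is finite for every bounded-treewidth set (*bts*), in the derivation-based sense of Rudolph et al. It is linear for *gbts*, sticky, tame and lazily guarded sets. The last class is recognizable in polynomial time and contains the weakly frontier-guarded sets, the sticky sets and $\mathcal L$. We also extend the NP bound to *bts*, and combine lazy guardedness with acyclicity.

Thirdly, we show that membership in *gbts* is 2ExpTime-complete. Rudolph et al. conjectured that it is decidable.

| Class | Combined | Data | Query |
|---|---|---|---|
| *gbts* (Rudolph et al.) | 2ExpTime-c. | ExpTime-c. | NP-c. |
| *bts* (derivation-based) | time $2^{(N+k)^{O(r)}}$ | ExpTime-c. | NP-c. |
| lazily guarded | 2ExpTime-c. | ExpTime-c. | in ExpTime |
| finite demand width $k$ | time $2^{(N+k)^{O(r)}}$ | ExpTime-c. | no bound claimed |
| glut lazily guarded | 3ExpTime-c. | ExpTime-c. | in ExpTime |

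*Table 1: Complexity of entailment ("c." means complete). All rows but the first are proved here.*

**Paper Organization.** Section 2 fixes notation. Section 3 defines demand width and bounds it for the classes above. Section 4 presents and analyzes the algorithm. Section 5 treats the recognition of *gbts*, and Section 6 discusses related work.

## 2 Preliminaries

*Facts* and Boolean conjunctive *queries* are finite sets of atoms over constants and variables. A *rule* $R$ consists of two non-empty finite sets of atoms, $\mathrm{body}(R)$ and $\mathrm{head}(R)$. Their common variables form the *frontier* $\mathrm{fr}(R)$. The other head variables are *existential*. The set $J(R)$ of *join variables* consists of the variables with at least two occurrences in the body.

An $\mathcal R$-*derivation* $D$ from $F=F_0$ is a sequence of steps $(R_i,\sigma_i)$, $1\le i\le m$, with $R_i\in\mathcal R$. The substitution $\sigma_i$ maps $\mathrm{body}(R_i)$ into $F_{i-1}$, and maps the existential variables to distinct fresh variables, called the *nulls* of $D$. We put $F_i=F_{i-1}\cup\sigma_i(\mathrm{head}(R_i))$ and say that $D$ *yields* every subset of $F_m$. Applications may be repeated. Variables of $F$ are not nulls. A *match* of $Q$ in $D$ is a homomorphism $\pi$ from $Q$ to $F_m$. It is well known that $F,\mathcal R\models Q$ iff $Q$ has a match in some derivation from $F$.

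The *head graph* of $D$ has the nulls as vertices. Two nulls are adjacent if they occur in one head image $\sigma_i(\mathrm{head}(R_i))$.

**Definition 1 (*gbts*, *bts*; Rudolph et al., 2014).** A derivation is *greedy* if, for each $i$, the nulls in $\sigma_i(\mathrm{fr}(R_i))$, if any, all occur in one earlier head image. A rule set is *gbts* if all its derivations are greedy. It is *bts* if, for each $F$, the facts derivable from $F$ have bounded treewidth.

Given $F,\mathcal R,Q$, we write $N\geq 2$ for their total size. The number $r\ge2$ bounds the number of atoms and of variables in each rule, and the arity of each predicate of $\mathcal R$ and $Q$. Atoms over other predicates play no role and are ignored.

The *critical fact* $F^*$ (Marnette, 2009) consists of all atoms built from the predicates and constants of $\mathcal R$ and $Q$ and one further constant $*$. To *collapse* a derivation is to replace by $*$ every term that is neither a null nor a constant of $\mathcal R$ or $Q$. The result is a derivation from $F^*$ with the same head graph, and matches collapse to matches.

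A *$g$-mesh* in a graph consists of $g$ pairwise disjoint connected vertex sets (rows) and $g$ pairwise disjoint connected vertex sets (columns), such that every row meets every column. We collect some standard facts.

**Property 1.**

(a) In a tree decomposition, every clique lies in a bag, and pairwise intersecting connected vertex sets all meet a common bag.

(b) Suppose that each $\beta_i\cap\bigcup_{j<i}\beta_j$ is empty or lies in one $\beta_j$ with $j<i$. Then the $\beta_i$ are the bags of a tree decomposition of the union of the cliques on them.

(c) A graph with a $g$-mesh has treewidth at least $g-1$.

(d) There is an increasing polynomial $f$ with $f(g)\geq g$ such that every graph of treewidth at least $f(g)$ has a $g$-mesh.

*Proof.* Part (a) is the Helly property of subtrees. For (b), attach $\beta_i$ to $\beta_j$. For (c), by (a) some bag meets every union of a row and a column, whereas fewer than $g$ vertices miss some row and some column. For (d), Chekuri and Chuzhoy (2016) prove that treewidth polynomial in $g$ forces a $g\times g$ grid minor. Its rows and columns give a mesh. ∎

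## 3 Rule Sets of Finite Demand Width

This section defines demand width, bounds it for several classes, and shows that it reaches beyond tree-like models.

### 3.1 Definition of Demand Width

A *projection* of an atom replaces some of its arguments, possibly none, by a blank $\Box$. For a set $X$ of variables, $a[X]$ is the projection of $a$ that blanks exactly the variables outside $X$. We use the same notation for sets of atoms.

Starting from the query, we ask which arguments of which atoms are needed. A request $(i,Y)$ records that the values of the head variables $Y$ at step $i$ are needed together.

**Definition 2 (Demands and Requests).** Let $\pi$ be a match of $Q$ in $D$. The *demands* and *requests* of $(D,\pi)$ are generated as follows.

- **(D1)** Every atom of $\pi(Q)$ is a demand.
- **(D2)** If $h'$ is a projection of a head atom of $R_i$ and $\sigma_i(h')$ is a demand, then $(i,\mathrm{vars}(h'))$ is a request.
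- **(D3)** If $(i,Y)$ and $(i,Y')$ are requests and $Y\cap Y'$ contains an existential variable, then $(i,Y\cup Y')$ is a request.
- **(D4)** Let $(i,Y)$ be a request, and let $\tau$ be a homomorphism from $\mathrm{body}(R_i)$ to $F_m$ that agrees with $\sigma_i$ on $Y\cap \mathrm{fr}(R_i)$. Then $\tau(b[Y\cup J(R_i)])$ is a demand for each $b\in\mathrm{body}(R_i)$.

Clause (D3) reflects that a null is created only once, so a single application must serve all requests that concern it.

**Definition 3 (Demand Width).** The *demand graph* $\mathrm{DG}(D,\pi)$ has the nulls of $D$ as vertices. Two nulls are adjacent if both lie in $\sigma_i(Y)$ for some request $(i,Y)$. The *demand width* $\mathrm{dw}(\mathcal R,Q)\in\mathbb N\cup\{\infty\}$ is the supremum of the treewidths of these graphs, over all facts, all $\mathcal R$-derivations $D$ from them and all matches $\pi$ of $Q$.

**Example 2.** Suppose that the third rule of $\mathcal L$ derives a demand $\mathit{mem}(v,\ell)$ from $\mathit{mem}(v,\ell')$ and $\mathit{cons}(w,\ell',\ell)$. This gives the demands $\mathit{mem}(v,\ell')$ and $\mathit{cons}(\Box,\ell',\ell)$. They produce no edge at the member $w$.

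### 3.2 Greedy and Bounded-Treewidth Sets

**Property 2.** If $\mathcal R$ is *gbts*, then $\mathrm{dw}(\mathcal R,Q)<r$. If the facts derivable from the critical fact of $\mathcal R$ alone have treewidth at most $w$, then $\mathrm{dw}(\mathcal R,Q)<r(w+1)$. In particular, every *bts* set has finite demand width for every query.

*Proof.* The demand graph is a subgraph of the head graph, so the first claim follows from Property 1(b).

For the second, consider the graph in which two nulls of $D$ are adjacent if they share an atom. By collapsing, it has a tree decomposition of width at most $w$. A *piece* of a head is a class of its atoms under the equivalence generated by sharing an existential variable. By (D2) and (D3), the variables of each request lie in one piece.

In every bag, replace each null by all nulls of the piece image that created it. Bags now have at most $r(w+1)$ elements. The nulls of every piece image lie in a bag, since a piece without existential variables is a single atom.

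It remains to check connectedness. The nulls created by a piece image form a connected set, and each null $u$ of that image belongs to this set or is adjacent to it. So the bags that receive $u$ from this image form a subtree which meets the original subtree of $u$. ∎

### 3.3 Lazily Guarded and Tame Sets

We recall the marking behind stickiness (Calì et al., 2012). The *mortal* variables of a rule set form the least set containing each body variable $x$ whose rule has a head atom $h$ such that either

- $x$ does not occur in $h$, or
- some body atom in the rule set has the predicate of $h$ and carries mortal variables at all positions of $x$ in $h$.

The other body variables are *immortal*. A rule set is *sticky* if all its join variables are immortal.

**Lemma 3.** Suppose the demand used in (D2) has no blank, or comes by (D4) from a body atom $b$ none of whose immortal variables is blanked. Then the resulting request contains all immortal variables of $R_i$.

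*Proof.* An immortal variable occurs in the head atom concerned. In the second case, it occurs there at a position where $b$ has a constant or an immortal variable. That position is not blank. ∎

We also use the analysis of Krötzsch and Rudolph (2011). For an existential variable $z$, let $\Omega_z$ be the least set of predicate positions that contains the head positions of $z$, and contains the head positions of a body variable $x$ whenever it contains all body positions of $x$. In the latter case, $z$ *reaches* $x$. Nulls created for $z$ occur only at positions in $\Omega_z$, so only variables reached by $z$ can be mapped to them.

Draw an arc $z\to z'$ if $z$ reaches a frontier variable of the rule of $z'$. An existential variable is *glut* if it lies on a cycle or is reachable from one.

**Definition 4 (Lazily Guarded Set).** Let $Z$ be a set of existential variables. Call a body variable *$Z$-affected* if some member of $Z$ reaches it. The *exposed* variables form the least set containing

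- every $Z$-affected mortal join variable, and
- every $Z$-affected frontier variable that occurs in a head at a position where an exposed variable occurs in some body.

A rule set is *$Z$-lazily guarded* if each rule has a body atom containing all its exposed frontier variables. It is *lazily guarded* if this holds for the set of all existential variables, and *glut lazily guarded* if it holds for the set of glut ones.

Both conditions can be checked in polynomial time. Weakly frontier-guarded sets are lazily guarded, since they guard all affected frontier variables. Sticky sets are lazily guarded, since they have no exposed variable.

Likewise, the glut class contains the glut-frontier-guarded sets of Krötzsch and Rudolph and the weakly sticky sets of Calì et al. For the latter, each mortal join variable occurs at a position of finite rank, whereas all positions in $\Omega_z$ have infinite rank when $z$ is glut.

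**Example 3.** In $\mathcal L$, the only join variable is $y$ in the third rule. The exposed frontier variables are $y$ in the first rule and $z$ in the other two. Each rule has just one, so $\mathcal L$ is lazily guarded.

**Property 4.** Let $\mathcal R$ be $Z$-lazily guarded. Call a null *ordinary* if it is created for a variable in $Z$ and does not occur in $\pi(Q)$. The ordinary nulls induce a subgraph of $\mathrm{DG}(D,\pi)$ of treewidth less than $r$. Hence $\mathrm{dw}(\mathcal R,Q)<r+|\mathrm{vars}(Q)|$ for lazily guarded $\mathcal R$.

*Proof.* By Lemma 3 and induction, every request contains all immortal variables of its rule.

We claim that if $(i,Y)$ is a request, $x\in Y\cap\mathrm{fr}(R_i)$, and $\sigma_i(x)$ is ordinary, then $x$ is exposed. Clause (D3) preserves this. In the case of (D2), the demand contains an ordinary null, so it comes by (D4) from a request $(j,Y')$ and a body atom $b$. At the position of $x$, the atom $b$ has a variable $x'\in Y'\cup J(R_j)$ that is mapped to $\sigma_i(x)$. If $x'\in Y'$, it is exposed by induction. Otherwise it is a mortal, $Z$-affected join variable, and is again exposed. As $x$ is $Z$-affected, the claim follows.

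Let $\beta_i$ be the set of ordinary nulls in the sets $\sigma_i(Y)$, over all requests $(i,Y)$. Suppose that some of them are not created at step $i$. By the claim, these all occur in $\sigma_i(b)$, where $b$ is the guard given by Definition 4. The atom $\sigma_i(b)$ contains a null, so a step $j<i$ produces it. For each request $(i,Y)$, apply (D4) to $b$ with $\tau=\sigma_i$, and then (D2) at step $j$. This shows that all these nulls lie in $\beta_j$. Now apply Property 1(b).

For the last assertion, add the nulls of $\pi(Q)$ to every bag. ∎

A rule set is *tame* (Gottlob, Manna, & Pieris, 2013) if it splits into $\mathcal R'$ and $\mathcal R''$ as follows. Each rule of $\mathcal R'$ has a chosen *guard*, a body atom containing all body variables. The set $\mathcal R''$ is sticky. No head atom of $\mathcal R''$ unifies with a chosen guard.

**Property 5.** If $\mathcal R$ is tame, then $\mathrm{DG}(D,\pi)$ has treewidth less than $r$ once the edges between nulls of $\pi(Q)$ are deleted. Hence $\mathrm{dw}(\mathcal R,Q)<r+|\mathrm{vars}(Q)|$.

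*Proof.* No $\mathcal R''$-step produces an instance of a guard. So the null sets of the head images of $\mathcal R'$-steps, which we call bags, satisfy Property 1(b). They contain no null created by an $\mathcal R''$-step.

Call a set of terms *small* if its nulls all lie in $\pi(Q)$ or all lie in one bag. We show by induction that all demands and all requested sets $\sigma_i(Y)$ are small, and that requests at $\mathcal R''$-steps contain all immortal variables of their rule. Mortality is computed within $\mathcal R''$.

Clause (D1) is clear, and (D2) preserves smallness. Suppose (D2) is used at an $\mathcal R''$-step. The demand cannot come from a guard: the blanked variables of a guard occur only once, so the head atom would unify with it. A demand from any other body atom of $\mathcal R'$ has no blank, as all variables of that atom are join variables. Thus Lemma 3 applies.

For (D3) at an $\mathcal R'$-step, the nulls lie in the bag of that step. At an $\mathcal R''$-step, the shared null lies in no bag, so the nulls of both requests lie in $\pi(Q)$.

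For (D4) at an $\mathcal R'$-step, the nulls of the demand lie in the image of the guard. At an $\mathcal R''$-step, $J(R_i)\subseteq Y$, so they lie in $\sigma_i(Y)$. ∎

### 3.4 Beyond Tree-Like Models

Rudolph et al. translate every *gbts* knowledge base into a weakly frontier-guarded one that entails the same queries. No such translation exists for $\mathcal L$, even with auxiliary predicates.

**Property 6.** Let $U$ be a set of atoms that satisfies exactly those queries over $\mathit{list},\mathit{cons},\mathit{mem},\mathit{nil}$ which are entailed by $\{\mathit{list}(\mathit{nil})\}$ and $\mathcal L$. For every $n$, there are terms $t_1,\dots,t_n$ and $u_X$, for $X\subseteq\{1,\dots,n\}$, such that $\mathit{mem}(t_i,u_X)\in U$ iff $i\in X$.

*Proof.* The finite nested lists form a universal model $M$, which clearly has such terms. Let $M'$ be the restriction of $M$ to a finite subterm-closed set containing them. Read as a query, $M'$ maps to $U$ by some $h$. The restriction of $U$ to the three predicates and the image of $h$ is a query true in $U$, so it maps to $M$ by some $h'$.

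The map $h'\circ h$ fixes $\mathit{nil}$. In $M$, the first two arguments of $\mathit{cons}$ determine the third, so $h'\circ h$ is the identity by induction. Hence $h$ is injective and reflects $\mathit{mem}$. ∎

Thus $U$ contains arbitrarily large complete bipartite graphs and has infinite treewidth. It also has the independence property, which structures of finite partitionwidth lack (Blumensath, 2006).

## 4 An Algorithm for Finite Demand Width: DemSat

DemSat alternates two tests, with a growing width parameter. The first looks for a proof of the query of small width, using projected rules that ignore unneeded arguments. The second asks whether a wider proof could be necessary.

The second test seems to require inspecting derivations of unbounded width. However, a wide proof can be cut short, one step at a time, until its width is only just large enough to force a mesh. This witness has small width, so the procedure used for the first test can also find it.

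### 4.1 Projected Rules

We regard each predicate with a non-empty pattern of blanks as a new predicate of smaller arity. Projections then become ordinary atoms.

**Definition 5 (Projected Rules).** The set $\mathcal R^\circ$ contains, for each $R\in\mathcal R$ and each $Y\subseteq\mathrm{vars}(\mathrm{head}(R))$, the rule

$$R[Y]\;=\;\mathrm{body}(R)[Y\cup J(R)]\to\mathrm{head}(R)[Y].$$

It also contains all *erasing rules*, which blank one more argument of an atom.

**Lemma 7 (Lifting).** For every $\mathcal R^\circ$-derivation from $F$, there is an $\mathcal R$-derivation from $F$ such that each atom yielded by the first is a projection of an atom yielded by the second.

*Proof.* Let $X\supseteq J(R)$. A homomorphism from $\mathrm{body}(R)[X]$ into projections of atoms of a fact extends to a homomorphism from $\mathrm{body}(R)$ into that fact, because each blanked variable occurs only once. So we can replace each application of $R[Y]$, in order, by an application of $R$. We keep its nulls and choose fresh ones for the other existential variables. Erasing steps are dropped. ∎

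For the converse, we need only one justification of each demand. The *origin* of a demand is the least $i\ge0$ such that it is a projection of an atom of $F_i$.

**Definition 6 (Primary Graph).** The *primary* demands and requests are generated as in Definition 2, with (D2) used only when $i$ is the origin of the demand, and (D4) only with $\tau=\sigma_i$. The primary requests define a subgraph $\mathrm{PG}(D,\pi)$ of $\mathrm{DG}(D,\pi)$.

A primary request at step $i$ generates only demands of origin less than $i$.

**Lemma 8 (Pruning).** Some $\mathcal R^\circ$-derivation from $F$ yields all primary demands, including $\pi(Q)$, and has a subgraph of $\mathrm{PG}(D,\pi)$ as its head graph.

*Proof.* Demands of origin $0$ are obtained by erasing. For $i=1,\dots,m$, apply $R_i[Y]$ under $\sigma_i$ for each inclusion-maximal $Y$ such that $(i,Y)$ is a primary request. The required body atoms are primary demands of smaller origin, so they are available. By (D3), distinct maximal sets share no existential variable, so no null is created twice.

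By (D2), every primary demand of origin $i$ is a projection of an atom just produced. We obtain it by erasing. The nulls of each head image lie in $\sigma_i(Y)$ for a primary request $(i,Y)$. ∎

**Lemma 9 (Cutting).** If $\mathrm{PG}(D,\pi)$ has treewidth at least $w\geq1$, then $\pi$ is a match in a derivation $D'$, possibly from another fact, such that $\mathrm{PG}(D',\pi)$ has treewidth between $w$ and $w+r$.

*Proof.* Let $D_\ell$ be the derivation from $F_\ell$ formed by the steps after $\ell$. A demand has origin $i>\ell$ in $D$ iff step $i$ is its origin in $D_\ell$. Moreover, the primary requests at a step depend only on $\pi(Q)$ and on the primary requests at later steps. By downward induction, $D$ and $D_\ell$ have the same primary requests at all steps after $\ell$.

Requests at the first $\ell$ steps involve only nulls created by those steps. So $\mathrm{PG}(D_\ell,\pi)$ is $\mathrm{PG}(D,\pi)$ with these nulls deleted. Increasing $\ell$ by one deletes at most $r$ vertices, and so lowers the treewidth by at most $r$. For $\ell=m$ the graph is empty. ∎

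### 4.2 Ordered Patterns and Their Saturation

We now show how to search derivations of small width for an arbitrary rule set $\mathcal P$. Let $S$ be a finite set of *reserved* terms that do not occur in $\mathcal P$. An *$S$-derivation* is like a derivation, except that an existential variable may be mapped to a reserved term instead of a fresh null. This may happen at most once for each reserved term. Reserved terms are not vertices of the head graph.

We are given an initial fact $A$ and a goal fact $G$, both of which may mention $S$, and a number $K$. Let $T$ consist of $S$, the terms of $A$ and $G$, and the constants of $\mathcal P$.

**Definition 7 (Item).** An *item over* a set $\beta$ of nulls is one of the following:

- an atom with terms in $T\cup\beta$;
- a *partial match* $(B,\theta)$, where $B$ is a subset of the body of a specified rule and $\theta$ is a partial map from $\mathrm{vars}(B)$ to $T\cup\beta$;
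- a *firing* $(R,\sigma)$, where $\sigma$ maps the head variables of $R$ to $T\cup\beta$ and maps the existential ones injectively into $S\cup\beta$. The firing *creates* the images of the existential variables.

Items are related by five *inferences*:

1. From $\theta(b)$ infer $(\{b\},\theta)$, where $\theta$ is total on $\mathrm{vars}(b)$.
2. From $(B,\theta)$ infer $(B,\theta')$ for any restriction $\theta'$ of $\theta$.
3. From $(B_1,\theta_1)$ and $(B_2,\theta_2)$ for the same rule, infer $(B_1\cup B_2,\theta_1\cup\theta_2)$, provided both maps are defined and agree on $\mathrm{vars}(B_1)\cap\mathrm{vars}(B_2)$.
4. From $(\mathrm{body}(R),\sigma|_{\mathrm{fr}(R)})$ infer $(R,\sigma)$.
5. From $(R,\sigma)$ infer $\sigma(h)$ for $h\in\mathrm{head}(R)$.

**Definition 8 (Script).** A *script* is a repetition-free list of items, some of which are declared *open*. No term may be created by two firings. Each non-open item must be an atom of $A$ or follow from earlier items by one inference.

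If a script has no open items, its firings form an $S$-derivation that yields its atoms. Indeed, each partial match extends to a homomorphism into the fact derived so far, by induction. Also, the first item containing a null must be the firing that creates it, so nulls are fresh.

**Definition 9 (Ordered Pattern).** A tuple $(\beta,L,O,C)$ is the *pattern* of a script on $\beta$ if

- $L$ is the sublist of its items over $\beta$;
- $O$ is the set of its open items, and $O\subseteq L$;
- $C$ is the set of terms of $S\cup\beta$ created by its firings outside $L$.

The procedure $\mathrm{Sat}(A,\mathcal P,S,G,K)$ fixes $K+1$ names for nulls and generates all tuples obtainable by three operations.

- **Start.** Produce $(\beta,L,O,\emptyset)$ for any script $L$ over a set $\beta$ of these names, where $O$ is its set of open items.
- **Forget.** If $u\in\beta$ occurs in no item of $O$, remove $u$ from $\beta$ and remove the items containing $u$ from $L$. Add to $C$ the terms created by the removed firings, and then intersect $C$ with the new set $S\cup\beta$.
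- **Merge.** Take $(\beta,L,O,C)$ and $(\beta',L',O',C')$, where $\beta'\subseteq\beta$ and $L'$ is the sublist of $L$ over $\beta'$. If no term of $C'$ lies in $C$ or is created by a firing in $L$, produce $(\beta,L,O\setminus(L'\setminus O'),C\cup C')$.

It accepts if it generates a tuple with $O=\emptyset$ and $G\subseteq L$.

**Property 10 (Soundness and Completeness).** If Sat accepts, then some $S$-derivation from $A$ yields $G$. If such a derivation exists with a head graph of treewidth at most $K$, then Sat accepts.

*Proof.* *Soundness.* We show that every generated tuple is the pattern of a script. This is immediate for Start and Forget. For Merge, take scripts for the two patterns. In the second, replace the nulls outside $\beta'$ by entirely new ones. The two lists now share exactly the items of $L'$, in the same order. We can therefore interleave them, respecting both orders. An item justified in either script remains justified. The side condition ensures that no term is created twice. The resulting script has the stated pattern.

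*Completeness.* Take a tree decomposition of the head graph, with bags $\beta_t$ of size at most $K+1$. The nulls of each head image, and hence of each derived atom, lie in a bag. We first write the derivation as a script without open items in which every inference is *located* at a node whose bag contains all nulls of its premises and conclusion.

Begin with the atoms of $A$, located anywhere. For each step $(R,\sigma)$ in turn, root the tree at a node containing the nulls of its head image. Assign each body atom to a node containing the nulls of its image. Let $B_t$ be the set of atoms assigned to the subtree of $t$. Let $\theta_t$ be the restriction of $\sigma$ to those variables of $B_t$ whose image lies in $T\cup\beta_t$.

For non-empty $B_t$, we derive $(B_t,\theta_t)$ bottom-up. At each child, restrict its partial match to images in $T\cup\beta_t$. At $t$, combine the results with the atoms assigned to $t$. By the connectedness condition, a variable shared by two of these parts has its image in $T\cup\beta_t$, and each part is defined on all its variables with such an image. So inference 3 applies. At the root, restrict to the frontier, fire, and infer the head atoms. Finally, keep only the first occurrence of each item, with its location.

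Now fix a root, and name the nulls so that nulls in the same bag have different names. At each node $t$, apply Start to the sublist $L_t$ of items over $\beta_t$, declaring open those not located at $t$. Working bottom-up, for each child $t'$, forget $\beta_{t'}\setminus\beta_t$ in the pattern of $t'$ and merge the result into that of $t$.

The nodes over whose bag a given item lies form a subtree. By induction, the items left open at $t$ are therefore exactly those of $L_t$ not located in the subtree of $t$. An item containing a null of $\beta_{t'}\setminus\beta_t$ is located in the subtree of $t'$, so Forget applies. A term of $C'$ is created by a firing that occurs only in lists of that subtree. As this firing is its only creator, Merge applies. At the root, no item is open and $G\subseteq L$. ∎

Suppose there are $p$ rules and predicates, and that all rule sizes and arities are $O(r)$. Then there are at most $M=p\,(|T|+K+2)^{O(r)}$ items over the fixed names. Hence there are $2^{O(M\log M)}$ patterns, and Sat runs in time $2^{O(M\log M)}$.

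### 4.3 Searching for a Proof

The test $\mathrm{Search}(K)$ takes a set $S$ of $|\mathrm{vars}(Q)|$ new terms. It tries every map $\lambda$ from $\mathrm{vars}(Q)$ to the terms of $F$, the constants of $\mathcal R$ and $S$. It accepts if $\mathrm{Sat}(F,\mathcal R^\circ,S,\lambda(Q),K)$ accepts for some $\lambda$.

**Property 11.** If $\mathrm{Search}(K)$ accepts, then $F,\mathcal R\models Q$. It accepts whenever $Q$ has a match $\pi$ in a derivation $D$ from $F$ such that $\mathrm{PG}(D,\pi)$ has treewidth at most $K$.

*Proof.* As $F$ does not mention $S$, an $S$-derivation from $F$ is an ordinary derivation. Property 10 and Lemma 7 give the first claim. For the second, take the derivation from Lemma 8 and rename the nulls of $\pi(Q)$ to reserved terms. ∎

### 4.4 Deciding When to Stop

The test $\mathrm{Mesh}(g,K)$, for $g\ge2$, looks for a mesh in a demand graph. It does not depend on $F$.

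Introduce unary *color* predicates $\mathit{row}_\alpha$ and $\mathit{col}_\gamma$ for $1\le\alpha,\gamma\le g$. The set $\mathcal R_g$ contains a variant of $R\in\mathcal R$ for each assignment of pairs $(\alpha,\gamma)$ to its existential variables $z$. This variant adds the corresponding atoms $\mathit{row}_\alpha(z)$ and $\mathit{col}_\gamma(z)$ to the head. It also adds a *record* $\mathit{rec}_R(\bar y)$, where $\bar y$ lists the head variables of $R$.

For a projected atom $c$, let $\mathit{dem}\langle c\rangle$ be $c$ with its predicate replaced by a new copy. The set $\mathcal P_g$ consists of $(\mathcal R_g)^\circ$ and the following rules, in which all variables are universal:

- **(M2)** $\mathit{dem}\langle h'\rangle\wedge\mathit{rec}_R(\bar y)[Y]\to\mathit{req}_{R,Y}(Y)$, where $h'$ is a projection of a head atom of $R$ and $Y=\mathrm{vars}(h')$.
- **(M3)** $\mathit{req}_{R,Y}(Y)\wedge\mathit{req}_{R,Y'}(Y')\to\mathit{req}_{R,Y\cup Y'}(Y\cup Y')$, where $Y\cap Y'$ contains an existential variable of $R$.
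- **(M4)** $\mathit{req}_{R,Y}(Y)\wedge\mathrm{body}(R)[X]\to\mathit{dem}\langle b[X]\rangle$, where $X=Y\cup J(R)$ and $b\in\mathrm{body}(R)$.
- **(M5)** $\mathit{reach}_\kappa(y)\wedge\mathit{req}_{R,Y}(Y)\wedge\kappa(y')\to\mathit{reach}_\kappa(y')$, where $\kappa$ is a color and $y,y'\in Y$.

Here $R$ ranges over $\mathcal R$, and $Y,Y'$ range over sets of its head variables, listed in a fixed order. Rules (M2)–(M4) mirror (D2)–(D4).

Take a set $S$ of $|\mathrm{vars}(Q)|+g^2$ new terms. The test tries all maps $\lambda$ from $\mathrm{vars}(Q)$ to $\mathrm{terms}(F^*)\cup S$, and all choices of terms $s_{\alpha\gamma}\in S$. For each choice it forms

$$\begin{aligned}
A&=F^*\cup\{\mathit{dem}\langle a\rangle: a\in\lambda(Q)\}\cup\{\mathit{reach}_{\mathit{row}_\alpha}(s_{\alpha1}),\ \mathit{reach}_{\mathit{col}_\gamma}(s_{1\gamma}):\alpha,\gamma\le g\},\\
G&=\lambda(Q)\cup\{\kappa(s_{\alpha\gamma}),\ \mathit{reach}_\kappa(s_{\alpha\gamma}):\alpha,\gamma\le g,\ \kappa\in\{\mathit{row}_\alpha,\mathit{col}_\gamma\}\}.
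\end{aligned}$$

It accepts if $\mathrm{Sat}(A,\mathcal P_g,S,G,K)$ accepts for some choice.

**Property 12.** If $\mathrm{Mesh}(g,K)$ accepts, then $\mathrm{dw}(\mathcal R,Q)\ge g-1$. It accepts whenever some graph $\mathrm{PG}(D,\pi)$, for a derivation from any fact, has a $g$-mesh and treewidth at most $K$.

*Proof.* Take an $S$-derivation from $A$ that yields $G$. Its $(\mathcal R_g)^\circ$-steps use no $\mathit{dem}$, $\mathit{req}$ or $\mathit{reach}$ atom. They thus form an ordinary derivation from $F^*$, in which the reserved terms that occur are nulls. Lemma 7 lifts it to an $\mathcal R_g$-derivation. This is an $\mathcal R$-derivation $D$ with a record for each step, and with exactly one row color and one column color for each null. Other terms have no color. The map $\lambda$ is a match in $D$.

By induction, each derived atom $\mathit{dem}\langle c\rangle$ names a demand $c$ of $(D,\lambda)$, and each derived $\mathit{req}$ atom has the form $\mathit{req}_{R_i,Y}(\sigma_i(Y))$ for a request $(i,Y)$:

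- For (M2), the record supplies the step $i$.
- For (M3), the two requests belong to the same step, because their steps create a common null.
- For (M4), the match of the projected body extends to the whole body, as in Lemma 7.

By (M5), the terms satisfying $\mathit{reach}_\kappa$ form a connected set of nulls of color $\kappa$ in $\mathrm{DG}(D,\lambda)$. The starting term has this color because $G$ requires it. Sets for different rows are disjoint, and so are sets for different columns. Row $\alpha$ meets column $\gamma$ in $s_{\alpha\gamma}$. This is a $g$-mesh, so Property 1(c) gives the first claim.

For the second, color the nulls of $D$ according to the given mesh, choosing any undetermined colors arbitrarily. Carry out the construction of Lemma 8 with the corresponding variants of the rules. Each vertex of the mesh lies on an edge, since $g\geq 2$. It therefore occurs in this derivation, and is created there with its colors.

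By erasing, obtain the record $\sigma_i(\mathit{rec}_{R_i}(\bar y)[Y])$ for each primary request $(i,Y)$. Starting from the atoms $\mathit{dem}\langle a\rangle$ with $a\in\pi(Q)$, use (M2)–(M4) to reproduce all primary demands and requests. Choose $s_{\alpha\gamma}$ in the intersection of row $\alpha$ and column $\gamma$, and use (M5) along spanning trees of the rows and columns. The nulls of every added head image form a clique of $\mathrm{PG}(D,\pi)$.

Finally, collapse the initial terms, and rename the $s_{\alpha\gamma}$ and the nulls of $\pi(Q)$ to reserved terms. For one of the choices tried, this gives an $S$-derivation from $A$ that yields $G$. Its head graph has treewidth at most $K$, so Property 10 applies. ∎

**Algorithm DemSat.** For $g=2,3,\dots$, put $K=f(g)+r$ and do the following.

1. If $\mathrm{Search}(K)$ accepts, answer *yes*.
2. Otherwise, if $\mathrm{Mesh}(g,K)$ rejects, answer *no*.

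### 4.5 Complexity Analysis and Adaptation to Subclasses

**Theorem 13.** On every input $F,\mathcal R,Q$, any answer given by DemSat is correct. If $k=\mathrm{dw}(\mathcal R,Q)$ is finite, then DemSat answers in time $2^{(N+k)^{O(r)}}$.

*Proof.* A positive answer is correct by Property 11.

Suppose that $Q$ has a match $\pi$ in a derivation $D$ from $F$, and that $\mathrm{Search}(K)$ rejects. Then $\mathrm{PG}(D,\pi)$ has treewidth greater than $K$. Lemma 9 gives a primary graph of treewidth between $f(g)$ and $K$. It has a $g$-mesh by Property 1(d), so $\mathrm{Mesh}(g,K)$ accepts. Hence a negative answer is correct as well.

By Property 12, the algorithm stops at the latest for $g=k+2$. Each round makes $2^{(N+g)^{O(1)}}$ calls to Sat. Each call has $Ng^{O(r)}$ rules and predicates, rule sizes and arities $O(r)$, and $|T|=O(N+g^2)$. Since $f$ is a polynomial, the bound at the end of Section 4.2 gives the claim. ∎

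**Corollary 14.**

(a) For rule sets and queries of finite demand width, entailment is ExpTime-complete for data complexity.

(b) Entailment is in 2ExpTime for combined complexity on every class of inputs whose demand width is at most $2^{N^{O(1)}}$.

(c) For lazily guarded sets, entailment is ExpTime-complete for data complexity, and 2ExpTime-complete for combined complexity with bounded or unbounded arity.

*Proof.* The upper bounds follow from Theorem 13 and Property 4. For data complexity, $k$ and $r$ are constants. The lower bounds already hold for weakly frontier-guarded sets of bounded arity (Rudolph et al., 2014), which are lazily guarded. ∎

By Property 2, this contains the 2ExpTime and ExpTime bounds for *gbts*. We turn to query complexity, where $F$ and $\mathcal R$ are fixed. We may assume that $Q$ uses only their predicates and constants, since otherwise it is not entailed. Then $r$ is constant, and Theorem 13 gives ExpTime for lazily guarded sets. A stronger bound on the demand graphs gives NP.

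**Theorem 15.** Fix $F$, $\mathcal R$ and $k_0$. Suppose that, for all $Q,D,\pi$, the graph $\mathrm{DG}(D,\pi)$ has treewidth at most $k_0$ once the edges between nulls of $\pi(Q)$ are deleted. Then the set of entailed queries is in NP. In particular, entailment is NP-complete for query complexity under *bts* and under tame sets.

*Proof.* Suppose $Q$ is entailed. Take the derivation from Lemma 8, and a rooted decomposition of width at most $k_0$ of its head graph without the edges inside $\pi(Q)$. Mark one node containing each null of $\pi(Q)$, and close the marked set under lowest common ancestors. This gives at most $2|\mathrm{vars}(Q)|$ marked nodes. Each component of the unmarked nodes has at most two marked neighbors.

Replace the marked nodes by one new root whose bag is the union of theirs. Attach each component to this root, after adding the bags of its marked neighbors to all its bags. The result is a tree decomposition of the whole head graph. The root bag has size $O(|Q|)$, and all other bags have size at most $3(k_0+1)$.

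Run the completeness proof of Property 10 on this decomposition, with $S=\emptyset$ and with $T$ consisting of the terms of $F$ and the constants of $\mathcal R$. At the root, it starts from a pattern of polynomial size whose list contains $\pi(Q)$. It then closes all open items by merges. Up to renaming, the patterns merged in belong to the fixed finite set generated with $3(k_0+1)$ names.

A merge that closes no item can be omitted, as this only shrinks $C$. So $\pi$, the initial pattern and polynomially many merges form a certificate that can be checked in polynomial time. It is sound by the proof of Property 10 and Lemma 7.

The hypothesis holds for *bts* and tame sets by Properties 2 and 5. NP-hardness holds without rules. ∎

When a suitable width is known in advance, Search suffices on its own, and the width may then depend on the data.

**Theorem 16.** For glut lazily guarded sets, entailment is 3ExpTime-complete for combined complexity, ExpTime-complete for data complexity, and in ExpTime for query complexity.

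*Proof.* An entailed query has a match in a derivation that never applies a rule twice with the same frontier image (Marnette, 2009). In such a derivation, a null is determined by its existential variable and the frontier image.

The non-glut variables induce an acyclic graph and are closed under predecessors. Process them in topological order. If $n\ge N$ bounds the number of terms counted so far, the next variable contributes at most $n^r$ nulls. So at most $n_0=N^{(r+1)^e}$ nulls are created for non-glut variables, where $e$ is the number of existential variables.

By Properties 4 and 11, $\mathrm{Search}(n_0+r+|\mathrm{vars}(Q)|)$ decides entailment. It takes time $2^{n_0^{O(r)}}$, which gives all three upper bounds. Glut-guarded sets are already 3ExpTime-hard for combined complexity (Krötzsch & Rudolph, 2011). Hardness for data complexity follows from Corollary 14(c), since lazily guarded sets are glut lazily guarded. ∎

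## 5 Recognizing Greedy Sets

The patterns of Section 4.2 also decide the hypothesis of the *gbts* theorem.

**Theorem 17.** Deciding whether a rule set is *gbts* is 2ExpTime-complete.

*Proof.* *Membership.* Suppose $\mathcal R$ is not *gbts*, and consider the first non-greedy step of some derivation. By Property 1(b), the preceding head images form a tree decomposition of their head graph, of width less than $r$. By Property 1(a), two frontier variables $y,y'$ of the offending rule $R$ are mapped to distinct nulls that share no earlier head image. After collapsing, this happens in a derivation from $F^*$. Conversely, any body match with two such nulls gives a non-greedy step.

For each choice of $R,y,y'$, add the rule $\mathrm{body}(R)\to\mathit{bad}(y,y')$. Run Sat from $F^*$ with $S=\{s,s'\}$, goal $\mathit{bad}(s,s')$ and $K=r$. In this run, disallow every firing of a rule of $\mathcal R$ whose image contains both $s$ and $s'$. The proof of Property 10 applies unchanged to derivations without such firings. So some run accepts iff $\mathcal R$ is not *gbts*. The running time is doubly exponential.

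*Hardness.* Entailment under constant-free frontier-guarded rules is 2ExpTime-hard (Rudolph et al., 2014). These are rules in which one body atom contains the frontier. The same authors announce a reduction from this problem to recognition without giving it, so we supply one.

Take an instance $F,\mathcal R,Q$. We may assume that $Q$ has no constants, by marking them in $F$ with new unary predicates. For a set $B$ of atoms, let $B^w$ be obtained by giving every atom an extra argument $w$, called its *tag*. Form the following rules:

- $\mathit{start}(v)\to F^w$, where $w$ and all terms of $F$ become existential variables;
- $\mathrm{body}(R)^w\to\mathrm{head}(R)^w$ for each $R\in\mathcal R$;
- $Q^w\wedge Q'^{\,w'}\to\mathit{bad}(w,w')$, where $Q'$ is a disjoint copy of $Q$.

All rules but the last are frontier-guarded, so their steps are greedy. In a derivation from any fact, a null used as a tag was created by the first rule. The atoms with that tag are, up to the tag, derived by $\mathcal R$ from a copy of $F$.

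If $F,\mathcal R\not\models Q$, the last rule therefore never maps $w$ or $w'$ to a null, and the set is *gbts*. Otherwise, two applications of the first rule give two tags for which $Q$ can be derived. They share no head image, so applying the last rule to them is not greedy. Since 2ExpTime is closed under complement, hardness follows. ∎

## 6 Related Work

### 6.1 Width-Based Classes

The closest work is that of Rudolph et al. (2014), from whose patterns our partial matches and their joins are taken. Lyon and Rudolph (2023) extend *gbts* to weakly greedy sets. These have polynomial demand width by Property 2.

Recent papers often use the name *bts* for the larger class in which *some* universal model has finite treewidth. Our bounds do not apply to that class, and cannot: it expresses every decidable homomorphism-closed query (Bourgaux, Carral, Krötzsch, Rudolph, & Thomazo, 2021). Feller, Lyon, Ostropolski-Nalewaja, and Rudolph (2025) extend decidability to universal models of finite partitionwidth, by an argument that gives no complexity bounds. Property 6 places $\mathcal L$ outside their class of rule sets.

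Our stopping test builds no countermodel. A search for finite countermodels could not replace it, since even *gbts* is not finitely controllable (Ostropolski-Nalewaja & Thomazo, 2026).

### 6.2 Combinations of Guardedness and Stickiness

Tameness restricts how guarded and sticky rules feed one another, and Gottlob et al. (2013) determined its complexity. Property 5 shows that it falls under the same principle as *gbts*. Lazy guardedness instead mixes the two conditions variable by variable within a rule. Its immortal variables resemble the parameters of the flag-and-check queries of Rudolph and Krötzsch (2013). Asuncion and Zhang (2018) propose another common generalization, triangular guardedness, which we do not compare with ours. The use of acyclicity in Theorem 16 is due to Krötzsch and Rudolph (2011).

### 6.3 Goal-Directed Evaluation and Tree Decompositions

Demands combine magic sets (Bancilhon, Maier, Sagiv, & Ullman, 1986) with the removal of unneeded arguments (Ramakrishnan, Beeri, & Krishnamurthy, 1988). Benedikt, Motik, and Tsamoura (2018) use goal-directed techniques to speed up a terminating chase. Here they serve to define a width and to obtain decidability.

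Storing a local order to certify well-founded derivations is familiar from answer set programming on tree decompositions (Fichte & Hecher, 2019). The closure under lowest common ancestors in Theorem 15 is a standard device in kernelization (Fomin, Lokshtanov, Misra, & Saurabh, 2012).

## 7 Conclusion

The ExpTime data bound for *gbts* holds whenever the demand width is finite, and the 2ExpTime combined bound holds whenever that width is at most exponential. One algorithm achieves both without knowing the width, and its patterns also recognize *gbts*.

Two questions remain. We do not know whether the query complexity of lazily guarded sets is in NP. Also, demand width counts every way of justifying a demand, so it is infinite for some terminating and some first-order rewritable rule sets. It would be interesting to count only economical justifications while keeping an effective stopping test.
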